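# An Approximation Algorithm for Directed Max k-Cut with Lists on Hypergraphs That Is Optimal under Unique Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the directed max $k$-cut problem with lists, every node of a weighted directed hypergraph is placed in one of $k$ ordered parts, chosen from the node's own list. The goal is to maximize the weight of the hyperedges that have a tail in an earlier part than one of their heads. On graphs this is the restricted maximum acyclic subgraph problem, whose best known approximation ratio was $(2+\sqrt2)/8\approx0.4268$, against a Unique Games hardness bound of $\frac12$.

We give matching upper and lower bounds when $k$ is part of the input. For every bound $r\in\{2,3,\dots,\infty\}$ on the size of the hyperedges, there is a computable constant $\alpha_r$ such that a randomized polynomial time algorithm has ratio $\alpha_r-\varepsilon$, while ratio $\alpha_r+\varepsilon$ is NP-hard under the Unique Games Conjecture. The algorithm also handles offsets on the hyperedges, and the hardness needs only lists that are intervals. Both bounds extend, in additive form, to every ordering constraint satisfaction problem with lists.

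We do not find $\alpha_r$ in closed form, but we prove that $0.4276\le\alpha_2\le\frac12$ and $\alpha_\infty\ge(2+\sqrt2)/8$. Without lists, we give a deterministic $\frac12$-approximation algorithm for every $k$ and all directed hypergraphs.

## 1 INTRODUCTION

In a weighted directed hypergraph $H=(V,E)$, each hyperedge $e$ has a weight $w(e)\ge0$ and two disjoint non-empty sets of endpoints, its tails and its heads. The rank of $H$ is the largest number of endpoints of a hyperedge. We describe an ordered partition of $V$ by a labeling $\ell:V\to[k]=\{1,\dots,k\}$, and we allow empty parts. A hyperedge is *cut* if the smallest label of its tails is less than the largest label of its heads. The directed max $k$-cut problem asks for a labeling that cuts as much weight as possible.

Samei and Solis-Oba (2018) studied this problem without constraints, and they studied the undirected problem under constraints such as prescribed terminals. We consider the directed problem when each node $v$ must take its label from a non-empty list $L_v\subseteq[k]$. There are three versions, in increasing order of generality.

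- Time windows: Every list is an interval. This includes the directed form of max multiway cut, where the $i$-th terminal has list $\{i\}$ and all other nodes have list $[k]$.
- Lists: The lists are arbitrary. On graphs this is the restricted maximum acyclic subgraph problem (RMAS).
- Lists and maps: Each hyperedge applies its own non-decreasing map to the label of each endpoint before comparing them. On graphs this includes the constraints $\ell(u)+o_e\le\ell(v)$ of the problem OffsetRMAS.

Lists and maps are given explicitly, and $k$ is part of the input.

We show that, under the Unique Games Conjecture (UGC), the three versions have the same approximation threshold $\alpha_r$ on hypergraphs of rank at most $r$, and we give an algorithm that comes within any $\varepsilon>0$ of it (Theorem 3). This covers graphs, where it improves the known ratio for RMAS and OffsetRMAS, and it covers hypergraphs of unbounded rank. It follows from an algorithm and a hardness result for all ordering constraint satisfaction problems with lists (Theorems 1 and 2). For the problem without lists we obtain ratio $\frac12$ on all directed hypergraphs (Theorem 4).

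The constants $\alpha_r$ can be computed to any accuracy, but we do not know their values. In particular we do not know whether $\alpha_2=\frac12$. The running time of the main algorithm grows very quickly with $1/\varepsilon$.

The main difficulty is that the lists are long. Merging nearby labels does not help by itself, because an optimum solution may satisfy every constraint by a tiny margin. We show that a fractional solution can be rearranged, one constraint at a time, so that it is unchanged at a given resolution and has a visible margin at a finer one. The rearrangements of different constraints need not be consistent, so an algorithm cannot use them. However, we also show that at most resolutions, a noisy Gaussian rounding performs almost equally well with and without the rearrangement.

**Related Work:** Samei and Solis-Oba (2018) gave a local search algorithm for directed max $k$-cut with ratio $\frac{k-1}{3k-2}$, for hypergraphs in which every hyperedge has a single head or a single tail. Kenkre et al. (2015) obtained ratio $\frac12$ on graphs. For $k=2$ the objective is submodular, so ratio $\frac12$ on hypergraphs follows from Buchbinder et al. (2015).

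Khandekar et al. (2009) introduced RMAS. Choosing a random end of each list has ratio $\frac14$. Grandoni et al. (2015) obtained ratio $\frac1{2\sqrt2}$, and Kenkre et al. (2015) obtained $\frac{2+\sqrt2}8$, also with offsets.

Guruswami et al. (2008) proved that under the UGC of Khot (2002), maximum acyclic subgraph has no constant ratio above $\frac12$ unless P = NP. Guruswami et al. (2011) extended this by showing that a random order is optimal for every ordering problem without lists. Makarychev (2026) studies the satisfiable and nearly satisfiable instances of those problems. A proof of the UGC has been announced by OpenAI (2026). We keep the conjecture as an explicit hypothesis, which that result removes.

For constraint satisfaction over a *fixed* finite domain, Raghavendra (2008) showed that a semidefinite relaxation is optimal under the UGC, and Raghavendra and Steurer (2009) gave a general rounding method. Its running time is doubly exponential in the size of the domain, so it is not polynomial here. We use Raghavendra's hardness theorem, and our Lemma 3 is a version of the dimension reduction of Raghavendra and Steurer.

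Cyclic shifts at many scales, and the use of hypercontractivity to coarsen an order, come from the hardness proofs of Guruswami et al. (2008, 2011), which build on Charikar et al. (2007). Here they are used to analyze an algorithm. Lemma 5 is a finite form of a known property of spreadable arrays (Kallenberg, 1992), and related random sequences appear in Jakobsen et al. (2016). Section 6 follows the best-of-two method of Goemans and Williamson (1994).

## 2 THE ROUNDING ALGORITHM

An *ordering predicate* of arity $r$ is a non-empty set of permutations of $[r]$. It accepts $r$ distinct numbers if their relative order belongs to the set. Fix a finite family $\Pi$ of such predicates. We write the proofs as if all of them had arity $r$; smaller arities are handled in the same way.

An *instance* $I$ has a set $V$ of nodes, finite non-empty lists $L_v\subset\mathbb Z$, and constraints $e$ whose weights $w(e)$ add up to 1. A constraint consists of

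- a predicate from $\Pi$,
- distinct nodes $v_1,\dots,v_r$, and
- non-decreasing maps $\varphi_i:L_{v_i}\to\mathbb Z$ with pairwise disjoint images.

A labeling $\ell$ satisfies the constraint if the predicate accepts $(\varphi_1(\ell(v_1)),\dots,\varphi_r(\ell(v_r)))$. Let $\mathrm{OPT}(I)$ be the largest weight that a labeling satisfies.

Disjointness of the images only means that each constraint has a rule for breaking ties. For example, the maps $\varphi_i(x)=rx+i$ compare the labels themselves and break ties by index. In a *window instance*, all lists are intervals and each constraint compares the labels themselves, breaking ties by some fixed order of its nodes.

We use the standard semidefinite relaxation. It has a unit vector $y_0$ and, for each node $v$, mutually orthogonal vectors $y_{v,x}$, $x\in L_v$, whose sum is $y_0$. Each constraint $e$ has a probability distribution $\lambda_e$ on the labelings of its nodes, such that

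$$\langle y_{u,x},y_{v,x'}\rangle=\Pr_{\lambda_e}[\ell(u)=x,\ \ell(v)=x']\quad\text{for all nodes }u,v\text{ of }e. \tag{1}$$

Let $z_e$ be the probability that a sample from $\lambda_e$ satisfies $e$. The relaxation maximizes $\sum_ew(e)z_e$. Its value is $\mathrm{SDP}(I)\ge\mathrm{OPT}(I)$, and its gap curve is the non-decreasing function

$$s(c)=\inf\{\mathrm{OPT}(I):\ \mathrm{SDP}(I)\ge c\},\qquad c\le1. \tag{2}$$

Given a solution of the relaxation, divide $[0,1)$ into consecutive half-open intervals $I_{v,x}$ of lengths $\|y_{v,x}\|^2$, in increasing order of $x\in L_v$. Define the quantile map $Q_v$ by $Q_v(a)=x$ for $a\in I_{v,x}$.

An *$n$-interval* is an interval $[\frac{i-1}n,\frac in)$ with $i\in[n]$, and an *$n$-box* is a product of $r$ such intervals. Let $W_n\subset L^2[0,1)$ be the space of functions that have mean zero and are constant on each $n$-interval.

The algorithm uses the following constants, which depend only on $\Pi$ and on $\varepsilon\in(0,1)$. Let $\delta=\varepsilon/5$. Choose an integer $M$, and then an integer $J$, so that

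$$2M^{-\delta/4}+\sqrt{2M/J}\le\delta/r^2. \tag{3}$$

Let $n_1=2$, let $n_{j+1}$ be the multiple of $n_j$ given by Lemma 2 below, and let $m=n_{J+1}$. Finally, Lemma 3 gives an integer $d$ and a finite set $\mathcal F$ of functions $W_m^d\to[m]$.

**Algorithm** List Rounding$(I,\varepsilon)$

**Input:** An instance $I$ over $\Pi$.

**Output:** A labeling with $\ell(v)\in L_v$ for all $v$.

1. Solve the semidefinite relaxation.
2. For every $j\in[J]$ and every $f\in\mathcal F$, construct a labeling as follows.

   (a) For $g\in W_m$, let $\bar g(v,x)$ be the average over $I_{v,x}$ of the orthogonal projection of $g$ onto $W_{n_j}$. Define the linear map $B_vg=\sqrt{1-\delta}\,\sum_x\bar g(v,x)\,y_{v,x}$, omitting the labels with $y_{v,x}=0$.

   (b) Draw a standard Gaussian vector $\xi$ shared by all nodes, and independent standard Gaussian vectors $\xi_v\in W_m$. Form $B_v^*\xi+(\mathrm{Id}-B_v^*B_v)^{1/2}\xi_v$ for every $v$. Repeat this $d$ times independently to obtain $G_v\in W_m^d$.

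   (c) Give $v$ the label $Q_v\big((f(G_v)-1)/m\big)$.
3. Output the best labeling constructed.

By Jensen's inequality $\|B_vg\|\le\|g\|$, so the square root in Step 2(b) exists and each $G_v$ is a standard Gaussian vector. Step 2 has a constant number of iterations, so the running time is polynomial in the size of $I$. As usual, we ignore the arbitrarily small numerical errors in solving the relaxation and sampling Gaussian vectors.

## 3 ORDERING PROBLEMS WITH LISTS

We now bound the expected weight of the labeling returned by List Rounding.

A *coupling* is a distribution on $[0,1)^r$ with uniform marginals. For a constraint $e$, sample labels from $\lambda_e$ and then choose each $a_i$ independently and uniformly in $I_{v_i,\ell(v_i)}$. The distribution $\mu_e$ of $a=(a_1,\dots,a_r)$ is a coupling. Let $S_e$ be the set of points $a$ for which the labels $Q_{v_i}(a_i)$ satisfy $e$. Then $\mu_e(S_e)=z_e$.

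We first show that a random order can be made visible at bounded resolution without changing any marginal distribution.

**Lemma 1.** *There is $N=N(r,\delta)$ with the following property. Let $Y=(Y_1,\dots,Y_r)$ be a random vector whose coordinates have atomless distributions and are almost surely distinct. Then there are a partition of $\mathbb R$ into at most $N$ intervals and a random vector $Y'$, jointly distributed with $Y$, such that each $Y_i'$ has the distribution of $Y_i$ and, with probability at least $1-\delta$, the coordinates of $Y'$ lie in distinct intervals and are in the same order as those of $Y$.*

*Proof.* Let $K=\lceil2r/\delta\rceil$, $T=\lceil r^3/\delta^2\rceil$ and $N=K^T$. Let $h$ be the average of the distributions of the $Y_i$, and let $\psi_i\le r$ be the density of $Y_i$ with respect to $h$. Take nested partitions $\mathcal P_0,\dots,\mathcal P_T$ of $\mathbb R$, where $\mathcal P_t$ has $K^t$ intervals of equal $h$-measure. Let $\psi_i^t$ be the conditional expectation of $\psi_i$ on $\mathcal P_t$.

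Martingale differences are orthogonal, so, with norms taken with respect to $h$,

$$\sum_{t<T}\sum_i\|\psi_i^{t+1}-\psi_i^t\|_2^2\le\sum_i\|\psi_i\|_2^2\le r^2.$$

By the Cauchy–Schwarz inequality, some $t<T$ satisfies

$$\sum_i\|\psi_i^{t+1}-\psi_i^t\|_1\le\sqrt{r^3/T}\le\delta. \tag{4}$$

Number the $K$ subintervals of each interval of $\mathcal P_t$ from left to right, starting at 0. Let $\rho_i\in\{0,\dots,r-1\}$ be the rank of $Y_i$ in $Y$, and let $U$ be uniform in $\{0,\dots,K-1\}$ and independent of $Y$. Let $C_i$ be subinterval number $(U+\rho_i)\bmod K$ of the interval of $\mathcal P_t$ that contains $Y_i$. With probability at least $1-r/K\ge1-\delta/2$, none of these numbers wraps around. In that case the $C_i$ are distinct and are in the same order as the $Y_i$.

For $C\in\mathcal P_{t+1}$ we have $\Pr[C_i=C]=\int_C\psi_i^t\,dh$ and $\Pr[Y_i\in C]=\int_C\psi_i^{t+1}\,dh$. An optimal coupling of these two distributions gives a variable $Y_i'$, distributed as $Y_i$, with

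$$\Pr[Y_i'\notin C_i]=\tfrac12\|\psi_i^{t+1}-\psi_i^t\|_1.$$

By (4), these probabilities add up to at most $\delta/2$. So the partition $\mathcal P_{t+1}$ has the required property. □

**Lemma 2.** *For every $n$ there is a multiple $n'$ of $n$, depending only on $n$, $r$ and $\delta$, such that every constraint $e$ has a coupling $\nu$ with these properties:*

*(i) $\nu$ and $\mu_e$ give the same probability to every $n$-box;*

*(ii) $\nu$ is uniform inside every $n'$-box;*

*(iii) the $n'$-boxes contained in $S_e$ have total $\nu$-probability at least $z_e-2\delta$.*

*Proof.* Sample $a$ from $\mu_e$ and put $Y_i=\varphi_i(Q_{v_i}(a_i))+a_i$. This is a strictly increasing function of $a_i$. The integer parts of the $Y_i$ are distinct, so the order of the $Y_i$ decides whether $a\in S_e$.

Apply Lemma 1 separately to the conditional distribution of $Y$ on each $n$-box of positive probability. The resulting $Y_i'$ is the image of a unique $a_i'$, which has the same conditional distribution as $a_i$. Hence $a'$ lies in the same $n$-box as $a$, and the unconditional marginals of $a'$ are uniform.

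The partitions from Lemma 1 pull back to at most $n^rN$ division points in each coordinate. Take a multiple $n'\ge rn^rN/\delta$ of $n$. With probability at least $1-\delta$, no $a_i'$ lies in an $n'$-interval that contains a division point of its coordinate.

Suppose that this event and the event of Lemma 1 both hold, and that $a\in S_e$. Then every point in the $n'$-box of $a'$ yields the same order as $a$, so this box is contained in $S_e$. We take $\nu$ to be the distribution of a uniform point in the $n'$-box of $a'$. □

For a coupling $\nu$, consider centered, jointly Gaussian vectors $X_1,\dots,X_r\in W_m$ with

$$\mathbb E\,\langle X_i,g\rangle\langle X_l,g'\rangle=\mathbb E_{a\sim\nu}\,g(a_i)g'(a_l)\qquad(g,g'\in W_m). \tag{5}$$

They exist because the right side is a covariance, and each $X_i$ is standard. Taking $d$ independent copies gives vectors $X_i\in W_m^d$, which we call a *$\nu$-Gaussian tuple*.

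We identify the $m$-boxes with $[m]^r$, so $\nu$ also defines a distribution on $[m]^r$. Call a relation $R\subseteq[m]^r$ *admissible* if it is the set of satisfying labelings of some constraint whose lists all equal $[m]$.

**Lemma 3.** *For every $m\ge2$ there are an integer $d$ and a finite set $\mathcal F$ of functions $W_m^d\to[m]$ with the following property. Consider a finitely supported distribution on pairs $(\nu,R)$, where $R$ is admissible and the coupling $\nu$ gives each $m$-box probability at least $\delta m^{-r}$. If $\mathbb E\,\nu(R)\ge c$, then some $f\in\mathcal F$ satisfies*

$$\Pr[(f(X_1),\dots,f(X_r))\in R]\ge s(c-2\delta)-\delta,$$

*where the probability is over $(\nu,R)$ and a $\nu$-Gaussian tuple.*

*Proof.* Let $\eta>0$ be sufficiently small in terms of $m$, $r$ and $\delta$. A point $X=(X^1,\dots,X^d)\in W_m^d$ defines a linear map $A_X:W_m\to\mathbb R^d$ by $A_Xg=d^{-1/2}(\langle X^t,g\rangle)_{t\le d}$. By Chebyshev's inequality we can choose $d\ge m$, independently of $\nu$, so that with probability at least $1-\delta$

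$$\big|\langle A_{X_i}g,A_{X_l}g'\rangle-\mathbb E_\nu\,g(a_i)g'(a_l)\big|\le\eta\|g\|\|g'\|\quad\text{for all }i,l,g,g'. \tag{6}$$

Let $\mathcal N$ be a finite $\eta$-net, in operator norm, of the set of linear isometries $W_m\to\mathbb R^d$. Let $U(X)\in\mathcal N$ be a point closest to $A_X$, and write $U_i=U(X_i)$. When (6) holds, its case $i=l$ shows that $A_{X_i}$ is within $\eta$ of an isometry. Hence (6) also holds for the $U_i$, with $O(\eta)$ in place of $\eta$. We let $\mathcal F$ consist of all functions $X\mapsto F(U(X))$ with $F:\mathcal N\to[m]$.

Build an instance with node set $\mathcal N$ and lists $[m]$. Its random constraint is $R$ applied to $(U_1,\dots,U_r)$, conditioned on (6). We give a solution of its relaxation.

Let $g_x$ be the indicator function of the $x$-th $m$-interval, minus $1/m$. Put $y_0=(1,0)$ and $y_{U,x}=(1/m,\,Ug_x)$. For each $U$, these vectors are orthogonal and add up to $y_0$. For $i<l$ let

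$$\Delta_{il}(x,x')=\langle y_{U_i,x},y_{U_l,x'}\rangle-\Pr_\nu[x_i=x,\ x_l=x'].$$

Under (6) the entries of $\Delta_{il}$ are $O(\eta)$. Its row sums and column sums are zero. Therefore

$$\nu'(x_1,\dots,x_r)=\nu(x_1,\dots,x_r)+m^{2-r}\sum_{i<l}\Delta_{il}(x_i,x_l)$$

has total mass 1 and exactly the pairwise marginals required by (1). For small $\eta$, it is strictly positive and within total variation distance $\delta$ of $\nu$. Positivity also shows that the nodes $U_i$ are distinct, since $U_i=U_l$ would force $x_i=x_l$.

This solution has value at least $c-2\delta$. By (2), some labeling $F$ satisfies weight at least $s(c-2\delta)$. Removing the conditioning on (6) loses at most $\delta$. □

Next we compare the behaviour of a function $f:W_m^d\to[m]$ at consecutive resolutions. Write $X^{[j]}$ for the projection of $X\in W_m^d$ onto $W_{n_j}^d$. For independent standard Gaussian vectors $X$ and $X'$, let $\pi_j(X)$ be the conditional distribution of

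$$f\big(\sqrt{1-\delta}\,X+\sqrt\delta\,X'\big)$$

given $X^{[j]}$. For two distributions on $[m]$, let $D(\pi,\pi')=\max_b|\pi([b])-\pi'([b])|$.

**Lemma 4.** *If $J$ satisfies (3), then for all integers $n_1\mid n_2\mid\dots\mid n_{J+1}=m$, all $d$ and all measurable $f$,*

$$\frac1J\sum_{j=1}^J\mathbb E\,D\big(\pi_j(X),\pi_{j+1}(X)\big)\le\frac\delta{r^2}.$$

*Proof.* Let $\pi$ be the distribution of $f(X)$. For $i=1,\dots,M-1$, mark the smallest $b$ with $\pi([b])\ge i/M$. The marked points and the gaps of unmarked points divide $[m]$ into at most $2M$ intervals. Every gap $C$ has $\pi(C)\le1/M$. Moreover,

$$D(\pi_j,\pi_{j+1})\le\max_b|\pi_j([b])-\pi_{j+1}([b])|+\max_C\pi_j(C)+\max_C\pi_{j+1}(C), \tag{7}$$

where $b$ ranges over the right ends of these intervals and $C$ ranges over the gaps.

For each $b$, the sequence $\pi_j([b])$ is a martingale with values in $[0,1]$. Its expected squared increments add up to at most 1. So the first term of (7) has expectation at most $\sqrt{2M/J}$ on average over $j$.

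Let $T_\rho u(x)=\mathbb E\,u(\rho x+\sqrt{1-\rho^2}X')$. Gaussian hypercontractivity (Nelson, 1973) states that $\|T_\rho u\|_2\le\|u\|_{1+\rho^2}$. Take $\rho^2=1-\delta$, and let $u$ be the indicator function of $f^{-1}(C)$. Since $\pi_j(C)$ is a conditional expectation of $T_\rho u$,

$$\mathbb E\,\pi_j(C)^2\le\pi(C)^{2/(2-\delta)}\le\pi(C)\,M^{-\delta/2}.$$

Summing over the gaps gives $\mathbb E\max_C\pi_j(C)\le M^{-\delta/4}$ for every $j$. The lemma now follows from (3). □

We can now analyze the algorithm. For an admissible relation $R$ and distributions $\sigma_1,\dots,\sigma_r$ on $[m]$, let $R(\sigma_1,\dots,\sigma_r)$ be the probability that independent samples from them form a tuple of $R$. If all coordinates but one are fixed, membership in $R$ changes at most $r-1$ times as the free coordinate increases. Replacing one distribution at a time therefore gives

$$|R(\sigma_1,\dots,\sigma_r)-R(\sigma_1',\dots,\sigma_r')|\le r\sum_iD(\sigma_i,\sigma_i'). \tag{8}$$

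For a constraint $e$, let $R_e$ be the set of $x\in[m]^r$ such that the labels $Q_{v_i}((x_i-1)/m)$ satisfy $e$. This relation is admissible. Let $\nu_{e,j}$ be the coupling of Lemma 2 for $n=n_j$ and $n'=n_{j+1}$. Let $\tilde\nu_{e,j}$ be the mixture of $\nu_{e,j}$, with weight $1-\delta$, and the uniform distribution, with weight $\delta$. By property (iii),

$$\tilde\nu_{e,j}(R_e)\ge z_e-3\delta.$$

Choose $e$ with probability $w(e)$, choose $j$ uniformly in $[J]$, and let $X_1,\dots,X_r$ be a $\nu_{e,j}$-Gaussian tuple. With independent standard Gaussian vectors $X_i'$, the vectors $\tilde X_i=\sqrt{1-\delta}X_i+\sqrt\delta X_i'$ form a $\tilde\nu_{e,j}$-Gaussian tuple. By Lemma 3, some $f\in\mathcal F$ satisfies

$$\Pr[(f(\tilde X_1),\dots,f(\tilde X_r))\in R_e]\ge s(\mathrm{SDP}(I)-5\delta)-\delta. \tag{9}$$

A function of $W_m$ that is orthogonal to $W_{n_{j+1}}$ has mean zero on every $n_{j+1}$-interval. By property (ii) and (5), the residuals $X_i-X_i^{[j+1]}$ are thus independent of each other and of all the projections $X_l^{[j+1]}$. So the left side of (9) equals $\mathbb E\,R_e(\pi_{j+1}(X_1),\dots,\pi_{j+1}(X_r))$. Using (8) and Lemma 4, we get

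$$\mathbb E\,R_e(\pi_j(X_1),\dots,\pi_j(X_r))\ge s(\mathrm{SDP}(I)-5\delta)-2\delta. \tag{10}$$

It remains to identify the left side of (10). Fix $e$ and $j$, and let $P$ be the projection onto $W_{n_j}$. By (1) and property (i), for $i\ne l$,

$$\langle B_{v_i}g,B_{v_l}g'\rangle=(1-\delta)\,\mathbb E_{\mu_e}\,Pg(a_i)\,Pg'(a_l)=(1-\delta)\,\mathbb E_{\nu_{e,j}}\,Pg(a_i)\,Pg'(a_l).$$

Hence the vectors $G_{v_1},\dots,G_{v_r}$ of Step 2 have the distribution that $\tilde X_1,\dots,\tilde X_r$ would have if the residuals $X_i-X_i^{[j]}$ were resampled independently. So iteration $(j,f)$ satisfies $e$ with probability $\mathbb E\,R_e(\pi_j(X_1),\dots,\pi_j(X_r))$.

The left side of (10) is therefore the expected weight satisfied in iteration $(j,f)$, averaged over $j$. Step 3 does at least as well. We have proved the following.

**THEOREM 1.** *For every finite family $\Pi$ of ordering predicates and every $\varepsilon>0$, there is a randomized polynomial time algorithm that, on any instance $I$ with explicitly given lists and maps, finds a labeling of expected weight at least*

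$$s(\mathrm{SDP}(I)-\varepsilon)-\varepsilon\ \ge\ s(\mathrm{OPT}(I)-\varepsilon)-\varepsilon.$$

## 4 ORDERING PROBLEMS WITH TIME WINDOWS

We now show that the curve $s$ cannot be improved, even on window instances.

Raghavendra (2008) proved the following. Let $\Gamma$ be a finite set of relations on a finite domain, and suppose that some instance over $\Gamma$ has relaxation value at least $c$ and optimum at most $s_0$. Then, under the UGC, for every $\varepsilon>0$ it is NP-hard to distinguish instances over $\Gamma$ with optimum at least $c-\varepsilon$ from those with optimum at most $s_0+\varepsilon$.

The nodes of each constraint in the hard instances can be taken to be distinct. Indeed, the reduction reads them from independently chosen neighbors of a Unique Games vertex, and duplicating the neighbors makes coincidences negligible.

By (2), some instance has relaxation value at least $c$ and optimum at most $s(c)+\varepsilon$. By repeating labels and adjusting the maps, we can make all its lists equal to $[m]$ for some $m\ge2$. In this section, $m$ denotes that number and $\delta$ is a new small parameter. Applying Raghavendra's theorem to the admissible relations on $[m]$, we find that it is NP-hard to distinguish

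$$\mathrm{OPT}(I)\ge c-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}(I)\le s(c)+2\varepsilon \tag{11}$$

for instances with lists $[m]$ and arbitrary maps. A node has different maps in different constraints, and our task is to remove the maps.

Let $B_1<\dots<B_b$ be non-empty subsets of $[k]$, called blocks, each lying entirely before the next. Let $f$ be a function on the $u$-element subsets of $[k]$. For a $u$-element set $\sigma\subseteq[b]$, let $\bar f(\sigma)$ be the average of $f$ over the sets that take one element from each block $B_i$, $i\in\sigma$.

**Lemma 5.** *For all $u\le b$ and $\delta>0$, there are $k$ and a distribution on blocks $B_1<\dots<B_b$ in $[k]$ such that*

$$\mathbb E\,|\bar f(\sigma)-\bar f([u])|\le\delta$$

*for every $\{0,1\}$-valued function $f$ and every $\sigma$.*

*Proof.* By the minimax theorem, it suffices to show that for every distribution on functions $f$ there is one choice of blocks with $\sum_\sigma\mathbb E_f|\bar f(\sigma)-\bar f([u])|\le\delta$.

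Let $L$ be a large integer. Color each set $T=\{t_0<\dots<t_u\}\subseteq[k]$ by the $u$ numbers

$$\mathbb E_f\,f(T\setminus\{t_{i-1}\})\,f(T\setminus\{t_i\}),\qquad i=1,\dots,u,$$

rounded down to multiples of $1/L$. By Ramsey's theorem, if $k$ is large in terms of $u$, $b$ and $L$, there is a set of $bL$ elements on which the color is a constant $(c_1,\dots,c_u)$. Divide this set into $b$ consecutive blocks of size $L$.

Suppose that $\sigma$ and $\sigma'$ differ only in their $i$-th smallest elements, which index blocks $B$ and $B'$. Fix an element in each of their $u-1$ common blocks. Let $f_t$ be the value of $f$ on these elements together with $t\in B\cup B'$. For $t\ne t'$ we have $c_i\le\mathbb E\,f_tf_{t'}\le c_i+1/L$. Hence

$$\mathbb E\Big(\frac1L\sum_{t\in B}f_t-\frac1L\sum_{t\in B'}f_t\Big)^2\le\frac{2L+2L(L-1)(c_i+1/L)-2L^2c_i}{L^2}\le\frac4L.$$

Averaging over the fixed elements gives $\mathbb E|\bar f(\sigma)-\bar f(\sigma')|\le2/\sqrt L$.

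Any $\sigma$ can be turned into $[u]$ by at most $u$ such changes: lower its first element to 1, then its second to 2, and so on. The required sum is thus at most $2^{b+1}u/\sqrt L$, which is at most $\delta$ for large $L$. □

Apply Lemma 5 with $u=m+1$ and $b=3rm$. Its distribution solves a linear program of constant size, so we may take it to be rational. For $j\in[rm]$, call $B_{3j-2}$ the $j$-th *main block*. Put $\theta_0=0$ and $\theta_j=\max B_{3j-1}$, and call $(\theta_{j-1},\theta_j]$ the $j$-th *zone*. The $j$-th zone contains the $j$-th main block. For an $m$-element set $\sigma\subseteq[rm]$, let $S_\sigma$ consist of one independent uniform element from each main block indexed by $\sigma$.

Let $I$ be an instance with lists $[m]$. In each constraint, replace $\varphi_i(x)$ by $m\varphi_i(x)+x$, and then replace the resulting $rm$ distinct values by their ranks. This does not change the constraint. Now each $\varphi_i$ is the increasing bijection from $[m]$ to a set $\sigma_i\subseteq[rm]$, and the sets $\sigma_i$ are disjoint.

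We build a window instance $I'$. It has a node $(v,S)$ for each $v\in V$ and each $m$-element set $S\subseteq[k]$. The list of this node is the interval $[\min S,\max S]$. To sample a constraint of $I'$, sample a constraint of $I$, sample the blocks, and apply the same predicate to

$$(v_1,S_{\sigma_1}),\dots,(v_r,S_{\sigma_r}),$$

with any rule for ties. The weights are the sampling probabilities. Since $k$ is constant, this takes polynomial time.

Given a labeling $\ell$ of $I$, give $(v,S)$ the $\ell(v)$-th smallest element of $S$. This preserves the order in every constraint, so $\mathrm{OPT}(I')\ge\mathrm{OPT}(I)$.

Conversely, fix a labeling $\ell'$ of $I'$. Given the blocks, let $\kappa_{v,\sigma}$ be the distribution of the zone that contains $\ell'(v,S_\sigma)$. It is supported on $[\min\sigma,\max\sigma]$. In particular, $\kappa_v:=\kappa_{v,[m]}$ is a distribution on $[m]$. For $j\in[rm]$ and $x=|\sigma\cap[j]|$, we claim that

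$$\mathbb E\,\big|\kappa_{v,\sigma}([j])-\kappa_v([x])\big|\le4\delta. \tag{12}$$

If $x=0$ both terms are 0, and if $x=m$ both are 1. Otherwise, define a function on the $(m+1)$-element sets $T$ as follows. Let $t$ be the $(x+1)$-th smallest element of $T$, and put $f(T)=1$ exactly when $\ell'(v,T\setminus\{t\})\le t$.

The blocks $B_{3j-1}$ and $B_{3j}$ both lie between the $x$-th and $(x+1)$-th elements of $S_\sigma$. The elements of the first are at most $\theta_j$, and those of the second exceed $\theta_j$. So

$$\kappa_{v,\sigma}([j])=\Pr[\ell'(v,S_\sigma)\le\theta_j]$$

lies between the two values of $\bar f$ obtained by adding one of these blocks to the main blocks of $\sigma$. By Lemma 5, its expected distance from $\bar f([m+1])$ is at most $2\delta$. The same argument for $\sigma=[m]$ and $j=x$ uses the same function $f$. This proves (12).

Summing (12) over $j$ shows that the expected total variation distance between $\kappa_{v_i,\sigma_i}$ and the image of $\kappa_{v_i}$ under $\varphi_i$ is at most $4rm\delta$.

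Now sample the blocks, and label every node $v$ of $I$ independently according to $\kappa_v$. Given the blocks, the zones of the $r$ labels in a sampled constraint of $I'$ are also independent. We can therefore couple the two experiments so that, except with probability $4r^2m\delta$, these zones are $\varphi_1(\ell(v_1)),\dots,\varphi_r(\ell(v_r))$. The zones are then distinct, so the two constraints see the same order. Hence

$$\mathrm{OPT}(I)\le\mathrm{OPT}(I')\le\mathrm{OPT}(I)+4r^2m\delta. \tag{13}$$

Choosing $\delta$ small, combining (11) with (13), and rescaling $\varepsilon$, we obtain the following.

**THEOREM 2.** *Assume the UGC. For every finite family $\Pi$ of ordering predicates, every $c\in(0,1]$ and every $\varepsilon>0$ with $s(c)+\varepsilon<c-\varepsilon$, there is a constant $k$ such that it is NP-hard to distinguish window instances on $[k]$ with optimum at least $c-\varepsilon$ from those with optimum at most $s(c)+\varepsilon$. This holds for any rule for breaking ties.*

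## 5 DIRECTED MAX K-CUT WITH LISTS AND RESTRICTED MAXIMUM ACYCLIC SUBGRAPH PROBLEMS

Being cut is an ordering predicate of the endpoints of a hyperedge. Ties are broken by placing heads before tails, so a tie does not cut the hyperedge. For $2\le r\le\infty$, define

$$\alpha_r=\inf\ \mathrm{OPT}(I)/\mathrm{SDP}(I),$$

where $I$ ranges over the directed hypergraphs of rank at most $r$, with lists and maps, for which $\mathrm{SDP}(I)>0$. Then $\alpha_r$ is non-increasing in $r$, and $\alpha_\infty=\inf_{r<\infty}\alpha_r$.

Delete the hyperedges that no labeling cuts, and normalize the weights. Giving each node a random end of its list cuts each remaining hyperedge with probability at least $\frac14$. So we may assume $\mathrm{SDP}(I)\ge\mathrm{OPT}(I)\ge\frac14$.

Suppose first that $r$ is finite. Since $s(c)\ge\alpha_rc$, Theorem 1 gives expected weight at least

$$\alpha_r\,\mathrm{SDP}(I)-2\varepsilon\ge(\alpha_r-8\varepsilon)\,\mathrm{SDP}(I). \tag{14}$$

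Theorem 2 gives the matching hardness when we take $c=\mathrm{SDP}(I)$ for an instance whose ratio is close to $\alpha_r$.

The proof of Theorem 1 applies (2) only once, in Lemma 3, to an instance with node set $\mathcal N$ and lists $[m]$. Let $\beta$ be the infimum of $\mathrm{OPT}/\mathrm{SDP}$ over those instances. Then (14) holds with $\beta$ in place of $\alpha_r$, so $\beta-8\varepsilon\le\alpha_r\le\beta$.

These instances have finitely many possible constraints, and both values are Lipschitz functions of the weights. So $\beta$ can be approximated by trying a grid of weights. All constants in Section 3 are effective, and hence $\alpha_r$ is computable.

For unbounded rank, fix a small $\eta>0$ and an integer $L$ with $(1-\eta)^L\le2\eta$. In a hyperedge with more than $L$ tails, sort the tails by their smallest possible mapped values. Keep the first $L-1$ tails. Replace the others by a new node with a one-element list, whose mapped value is the smallest possible value of the $L$-th tail. Treat the heads symmetrically.

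The new instance has rank at most $2L$. A labeling that cuts an old hyperedge also cuts the new one, so neither OPT nor SDP decreases.

Given a labeling of the new instance, independently move each original node to the bottom of its list with probability $\eta$ and to the top with probability $\eta$. Consider a tail and a head witnessing that a new hyperedge is cut.

- If the tail is an original node, it keeps its label with probability at least $1-2\eta$.
- If the tail is the new node, then with probability at least $1-(1-\eta)^L\ge1-2\eta$ one of the first $L$ tails moves to the bottom of its list and can replace it.

The same holds for the head. The expected weight thus shrinks by a factor of at most $1-4\eta$. This gives the algorithm for $r=\infty$. It also gives $(1-4\eta)\alpha_{2L}\le\alpha_\infty\le\alpha_{2L}$, so computability and hardness extend to $r=\infty$.

**THEOREM 3.** *Let $2\le r\le\infty$ and $\varepsilon>0$. The constant $\alpha_r$ is computable to any accuracy. On directed hypergraphs of rank at most $r$, with $k$ part of the input, directed max $k$-cut with lists and maps has a randomized polynomial time algorithm with expected ratio $\alpha_r-\varepsilon$. Under the UGC, ratio $\alpha_r+\varepsilon$ is NP-hard, even with time windows only and with $k$ a sufficiently large constant.*

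In particular, under the UGC, RMAS and OffsetRMAS have the same threshold $\alpha_2$.

To estimate the constants, consider a hyperedge that can be cut. Let $Z^-$ be the smallest mapped label of its tails and $Z^+$ the largest mapped label of its heads. Let $j_0$ be the least possible value of $Z^-$, and let $j_1>j_0$ be the largest possible value of $Z^+$.

For a fractional solution, let $A(j)$ be the expected number of tails with mapped label at most $j$. Let $B(j)$ be the expected number of heads with mapped label above $j$. If the hyperedge is cut, then $Z^-<j$ or $Z^+>j$. So $z=z_e$ satisfies

$$z\le A(j-1)+B(j)\qquad\text{for all }j. \tag{15}$$

Put $a_j=\min\{z,A(j)\}$. Then $a_{j_0-1}=0$, $a_{j_1-1}=z$ and $\min\{1,B(j)\}\ge z-a_{j-1}$.

Suppose that the nodes are labeled independently, and that for $j_0\le j<j_1$,

$$\Pr[Z^-\le j]\ge\tau+\gamma a_j,\qquad\Pr[Z^+>j]\ge h_j:=\tau+\gamma'(z-a_{j-1}), \tag{16}$$

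with constants $\tau,\gamma,\gamma'\ge0$. The sequence $h_j$ is non-increasing, so summation by parts gives

$$\Pr[Z^-<Z^+]\ge\tau h_{j_0}+\gamma\sum_{j_0\le j<j_1}(a_j-a_{j-1})h_j.$$

We also have $\sum_j(a_j-a_{j-1})(z-a_{j-1})=\frac12z^2+\frac12\sum_j(a_j-a_{j-1})^2$. The Cauchy–Schwarz inequality now yields

$$\Pr[Z^-<Z^+]\ge\tau^2+\tau(\gamma+\gamma')z+\gamma\gamma'\Big(1+\frac1{j_1-j_0}\Big)\frac{z^2}2. \tag{17}$$

This extends an inequality of Kenkre et al. (2015).

**Corollary 1.** *The constants of Theorem 3 satisfy $\frac{2+\sqrt2}8\le\alpha_\infty\le\alpha_2\le\frac12$ and $\alpha_2>0.4276$.*

*Proof.* We start with the rounding of Kenkre et al. Each node takes each end of its list with probability $\frac14$, and otherwise samples from its fractional distribution. For $x,x'\in[0,1]$,

$$\Big(\frac34-\frac x2\Big)\Big(\frac34-\frac{x'}2\Big)\le\Big(\frac34-\frac{x+x'}4\Big)^2\le\frac34-\frac{\min\{1,x+x'\}}2.$$

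Apply this repeatedly to the tails that can take a value at most $j$, and to the heads that can take a value above $j$. It gives (16) with $\tau=\frac14$ and $\gamma=\gamma'=\frac12$. By (17), the hyperedge is cut with probability at least

$$\frac1{16}+\frac z4+\frac{z^2}8\ge\frac{2+\sqrt2}8\,z.$$

On a graph, use this rounding with probability $\frac{24}{25}$. Otherwise let each node choose uniformly among the two ends of its list and a median of its fractional distribution. The second rounding cuts the edge with probability at least $\frac19$. If $z>\frac12$, the tail's mapped median is below $j_1$ and the head's is above $j_0$, so this probability is at least $\frac13$.

For $z>\frac12$, the mixture cuts the edge with probability at least

$$\tfrac{11}{150}+0.24z+0.12z^2\ge\big(0.24+2\sqrt{0.0088}\big)z>0.42761\,z.$$

For $z\le\frac12$, the probability is at least $\frac{29}{450}+0.24z+0.12z^2\ge0.428z$.

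The upper bound is due in essence to Guruswami et al. (2008), and our lemmas recover it. Take $R=\{x_1<x_2\}$ and $n_{j+1}=\lceil1/\delta\rceil n_j$. Under $\nu_j$, let $a_1$ be uniform, and let $a_2$ be uniform in the cyclically next $n_{j+1}$-interval inside the same $n_j$-interval. Then $\nu_j(R)\ge1-\delta$, and the derivation of (10) gives

$$\mathbb E\,R(\pi_j(X_1),\pi_j(X_2))\ge s(1-4\delta)-2\delta.$$

Here $X_1^{[j]}=X_2^{[j]}$, so the left side is at most $\frac12$. Since $s(1-4\delta)\ge\alpha_2(1-4\delta)$, letting $\delta\to0$ gives $\alpha_2\le\frac12$. □

## 6 DIRECTED MAX K-CUT PROBLEM

Without lists and maps, a simpler algorithm reaches ratio $\frac12$. We may assume $2\le k\le|V|$.

**Algorithm** Best of Two$(H,w,k)$

**Input:** A weighted directed hypergraph and an integer $k$.

**Output:** A labeling $V\to[k]$.

1. By linear programming, find a distribution on $[k]$ for each node and numbers $z_e\in[0,1]$ that maximize $\sum_ew(e)z_e$, subject to (15) for every $e$ and every $j\in[k]$.
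2. Label the nodes independently and uniformly.
3. Construct a second labeling by sampling independently from the distributions of Step 1.
4. Output the better labeling.

Consider a hyperedge with $p$ tails and $q$ heads, and let $\rho$ be the probability that Step 2 cuts it. Put $c=1-1/k$ and $\gamma_p=1-(1-1/p)^p>0.632$.

If $p$ independent events have probabilities adding up to $x$, then one of them occurs with probability at least $\gamma_p\min\{1,x\}$ (Goemans and Williamson, 1994). So Step 3 satisfies (16) with $\tau=0$, $\gamma=\gamma_p$ and $\gamma'=\gamma_q$. By (17) with $j_0=1$ and $j_1=k$, it suffices to prove

$$\rho+\frac{\gamma_p\gamma_q}{2c}\,z^2\ge z\qquad(0\le z\le1). \tag{18}$$

Suppose that $q=1$; the case $p=1$ is symmetric. By convexity, the average of $(j/k)^p$ over $1\le j<k$ is at most the mean of $x^p$ on $[\frac1{2k},1-\frac1{2k}]$, and this is at most its mean $\frac1{p+1}$ on $[0,1]$. Hence

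$$\rho=\frac1k\sum_{j=1}^{k-1}\big(1-(j/k)^p\big)\ge\frac{cp}{p+1}.$$

The number $\gamma_p\,p/(p+1)$ equals $\frac12$ for $p=1,2$, equals $\frac{19}{36}$ for $p=3$, and exceeds $0.8\cdot0.632>\frac12$ for $p\ge4$. So (18) follows from the inequality of arithmetic and geometric means.

Now let $p,q\ge2$. Using only two tails and two heads, we get

$$\rho\ge\frac1{k^4}\sum_{j=1}^k(2k-2j+1)(k^2-j^2)=\frac56-\frac1{3k}-\frac1{3k^2}-\frac1{6k^3}. \tag{19}$$

Let $\kappa\le\min\{\gamma_p\gamma_q,\frac12\}$. Since $\kappa\le c$, the function $\rho+\kappa z^2/(2c)-z$ is non-increasing on $[0,1]$. So (18) holds as soon as $\rho+\kappa/(2c)\ge1$. There are three cases.

- If $k\ge5$, take $\kappa=0.399$. By (19) and $1/c\ge1+k^{-1}+k^{-2}+k^{-3}$, we have $\rho+\kappa/(2c)\ge1.0328-0.134\,(k^{-1}+k^{-2})>1$.
- If $k\le4$ and $\min\{p,q\}=2$, take $\kappa=0.474$. For $k=2,3,4$, inequality (19) gives $\rho\ge\frac9{16},\frac{55}{81},\frac{93}{128}$, while $\kappa/(2c)\ge0.474,\ 0.355,\ 0.316$. Each sum exceeds 1.
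- If $k\le4$ and $p,q\ge3$, take $\kappa=0.399$, so that $\kappa/(2c)\ge0.266$. For $k=2,4$, there is a tail in the lower half and a head in the upper half with probability at least $\frac{49}{64}$. For $k=3$ we have $\rho\ge\frac{19\cdot26+7\cdot19}{729}>\frac{49}{64}$. Again the sum exceeds 1.

This proves (18). The expected weights of the two labelings therefore add up to at least the value of the linear program, which is at least the optimum. Under independent labels, the probability of cutting a hyperedge can be computed in polynomial time. So the method of conditional expectations makes Steps 2 and 3 deterministic.

When $k=|V|$, the problem contains maximum acyclic subgraph, so the hardness result of Guruswami et al. (2008) applies.

**THEOREM 4.** *For every $k\ge2$, directed max $k$-cut without lists has a deterministic polynomial time $\frac12$-approximation algorithm on arbitrary directed hypergraphs. Under the UGC, when $k$ is part of the input, every larger constant ratio is NP-hard.*
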